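# Sharp convergence rates for interval Bayesian Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iki, Horiguchi, Yasuda and Kurano proved that the interval Bayesian MDP built from a prior interval $[L,kL]$ converges to the true MDP. We determine the rate of this convergence for the value of a fixed stationary policy at a fixed initial state, with rewards in $[0,1]$. The upper bound holds under every data-collecting policy and uniformly in time. For $n\ge3$ states and discount factor $\beta\ge1/2$ it is optimal up to a universal factor. In that range, with at least $N$ observations per row, the worst-case normalized error tends to zero if and only if $(1-\beta)N/(n\log(ek))\to\infty$. Estimating each row jointly, instead of coordinate by coordinate, removes a factor $\sqrt n$ from the part of the error due to $k$. For the joint model we also find the exact worst-case constant in the length of the value interval, in a limit of many samples and many states.

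## 1 Introduction

When the transition law of a Markov decision process (MDP) is unknown, it is usually replaced by its empirical estimate (cf. [1, 2, 12, 16]) or described by a posterior distribution (cf. [14, 15]). Iki, Horiguchi, Yasuda and Kurano [10] avoid choosing a single prior by using an interval of measures $[L,kL]$ in the sense of DeRobertis and Hartigan [5], where $L$ is Lebesgue measure. Each transition probability, and hence each value, is then estimated by an interval. Their main result [10, Theorem 7.2] says that these intervals converge almost surely to the true quantities if every state-action pair is visited infinitely often. It gives no rate, and it keeps the number of states $n$, the discount factor $\beta$ and the ratio $k$ fixed.

In this paper we find the rate in all these parameters. Let rewards lie in $[0,1]$, put $h=(1-\beta)^{-1}$, and divide values by $h$. Fix a stationary policy and an initial state, and consider all times at which each row used by the policy has been observed at least $N$ times. For $n\ge3$, $\beta\ge1/2$ and $\delta\le1/8$, the worst-case Hausdorff error of the model of [10] at confidence $1-\delta$ is, up to universal factors,
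$$\min\Big\{1,\ \sqrt{\frac{h\,(nz_k^2+\log(1/\delta))}{N}}+\frac{hn}{N}\Big\}$$
(Theorem 7.2). Here $z_k$ is a Gaussian constant, and $z_k^2$ is of order $\min\{\log k,\log^2k\}$.

We also treat the joint model, which keeps the set of posterior mean vectors of each row and allows $L$ to be any Dirichlet law, of total parameter $\alpha$. Its rate has $z_k^2$ in place of $nz_k^2$ and $h\alpha/N$ in place of $hn/N$. When $\beta\ge1/2$ and $h\log(ek)/N\to0$, its value intervals have length at most
$$(1+o(1))\,\frac{z_k}{\sqrt N}\,(1-\beta)\sum_{t\ge0}\beta^t\sqrt t .$$
This length is attained if also $n/h\to\infty$ and $h\alpha^2/N=o(z_k^2)$ (Theorem 7.3). The exact constant for the coordinatewise model is not determined here.

The constant $z_k$ comes from the normal and large-sample analysis in [5], and Horiguchi [9] studies the computation of the posterior endpoints. Wang and Zhou [15] prove asymptotic normality for Bayesian risk MDPs with the model fixed. Kueffner et al. [11] construct time-uniform confidence sets for MDPs, whereas the sets studied here are prescribed by the prior interval and need not contain the true law.

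The closest finite-sample results concern the empirical model, which is the limiting case $k=1$, $\alpha\to0$. For sample sizes fixed in advance, the order $\sqrt{h/N}$ is known up to logarithms [1, 2, 12], and Zurek and Chen [16] obtain the sharp logarithm $\log(n|A|/\delta)$ for the control problem. For adaptively collected data and a finite horizon, Madhow et al. [13] obtain a bound with an additional term proportional to $n/N$. Our bound for the empirical model (Theorem 7.1) allows adaptive data, is uniform in time, and does not involve $n$.

## 2 Notation and basic lemmas

Let $S=\{1,\dots,n\}$, let $A$ be a finite action set, and let $P(S)$ be the set of probability row vectors on $S$. An MDP has transition law $Q=(q_{jl}(a))$, rewards $r(j,a)\in[0,1]$ and discount factor $0<\beta<1$. We fix a policy $f:S\to A$ and an initial state $i$. Only the pairs $(j,f(j))$ affect the value of $f$, so we write $r_j=r(j,f(j))$ and identify $Q$ with the matrix whose rows are $q_j=q_{j\cdot}(f(j))$.

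For a stochastic matrix $P$ put
$$\phi(f|P)=\sum_{t\ge0}(\beta P)^tr,\qquad V(P)=(1-\beta)\phi(f|P)\in[0,1]^n .$$
Operations and inequalities on vectors are componentwise, and $\|\cdot\|$ is the sup norm. For $p\in P(S)$ let $\mathrm{sd}_p(v)=(p(v^2)-(pv)^2)^{1/2}$. The letters $C,c$ denote positive universal constants that may change from line to line, and $Z$ is a standard normal variable. Put
$$h=\frac1{1-\beta},\qquad \kappa(\beta)=(1-\beta)\sum_{t\ge0}\beta^t\sqrt t. \tag{2.1}$$
Jensen's inequality gives $\kappa(\beta)\le\sqrt h$. For $\beta\ge1/2$ we have $\kappa(\beta)\ge\beta^{\lceil h\rceil}\sqrt h\ge\sqrt h/8$. As $\beta\to1$, $\kappa(\beta)\sim\sqrt{\pi h}/2$.

**Lemma 2.1.** If corresponding rows of $P$ and $P'$ are within total variation distance $\tau$, then $\|V(P)-V(P')\|\le h\tau$.

*Proof.* Use $V(P)-V(P')=\beta(I-\beta P)^{-1}(P-P')V(P')$ and $V(P')\in[0,1]^n$. ∎

A *monotone family* is a map $u\mapsto g_u$ from $[0,1]$ to $[0,1]^n$ with $g_0=0$ and $0\le g_{u'}-g_u\le u'-u$ for $u\le u'$. The next lemma uses the usual chaining and peeling method (cf. [8]).

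**Lemma 2.2.** Let $\hat q_\ell$ be the empirical law of the first $\ell$ terms of an i.i.d. sequence with law $q\in P(S)$, and put $D(v)=\sup_{\ell\ge N}|(\hat q_\ell-q)v|$. There is a universal $C_0$ such that, for every monotone family, $0<\theta\le1$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$D(g_u)\le\theta\,q(g_u^2)+\frac{C_0x}{\theta N}\qquad(0\le u\le1). \tag{2.2}$$

*Proof.* Let $q(v^2)\le s^2$, $\|v\|\le b$ and $0<\lambda\le1/b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\lambda N(\hat q_N-q)v}\le e^{N\lambda^2s^2}$. The sequence $(\hat q_\ell-q)v$ is a reversed martingale. Doob's inequality for $\pm v$, with $\lambda=\min\{1/b,\sqrt{y/N}/s\}$, gives
$$\Pr\big(D(v)>2s\sqrt{y/N}+by/N\big)\le2e^{-y}\qquad(y>0). \tag{2.3}$$

Fix $s>0$ and let $u_s=\max\{u:q(g_u^2)\le s^2\}$. On $[0,u_s]$ the function $\psi(u)=u+q(g_u^2)/s^2$ is continuous and strictly increasing, with values in $[0,2]$. For each $l\ge0$ divide $[0,u_s]$ into $2^l$ intervals with equal increments of $\psi$. Since $(g_{u'}-g_u)^2\le g_{u'}^2-g_u^2$ for $u\le u'$, the increment $v$ of $g$ over such an interval satisfies $q(v^2)\le2^{1-l}s^2$ and $\|v\|\le2^{1-l}$.

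Apply (2.3) to each of these increments with $y=x+2(l+1)$. The failure probabilities sum to less than $e^{-x}$. At a division point, $g_u$ is a sum of at most one increment from each level. Since $D$ is a continuous seminorm, summation over $l$ shows that, with probability at least $1-e^{-x}$,
$$\sup_{u\le u_s}D(g_u)\le C\big(s\sqrt{x/N}+x/N\big). \tag{2.4}$$

Now use (2.4) for every $j\ge0$, with $s_j^2=4^jx/(\theta^2N)$ and with $x+j+1$ in place of $x$. The failure probabilities again sum to less than $e^{-x}$. Given $u$, let $j$ be the least index with $q(g_u^2)\le s_j^2$. Then
$$D(g_u)\le C\big(2^j\sqrt{j+2}+j+2\big)\frac{x}{\theta N},$$
while $\theta q(g_u^2)\ge4^{j-1}x/(\theta N)$ if $j\ge1$. As $C(2^j\sqrt{j+2}+j+2)-4^{j-1}$ is bounded above, (2.2) follows. ∎

## 3 Interval estimated MDPs and perturbation of values

Let $\mathcal C$ be the set of matrices whose $j$-th row lies in a given compact convex set $\mathcal C_j\subset P(S)$, for each $j$. Then
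$$\phi(f|\mathcal C)_i=\{\phi(f|P)_i:P\in\mathcal C\}$$
is a compact interval (cf. [10, Theorem 3.1]). This section gives two deterministic estimates, which will control its length and its position. Both are related to the total variance bound of Azar, Munos and Kappen [2].

**Theorem 3.1.** Let $P,M$ be stochastic matrices with rows $p_j,m_j$, and let $\varepsilon,\tau\ge0$ with $h\varepsilon^2\le1$. Suppose that
$$|(p_j-m_j)v|\le\varepsilon\,\mathrm{sd}_{m_j}(v)+\tau\qquad(j\in S,\ v\in[0,1]^n). \tag{3.1}$$
Then
$$\|V(P)-V(M)\|\le\tfrac12\kappa(\beta)\varepsilon+C(h\varepsilon^2)^{3/2}+Ch\tau .$$

*Proof.* Put $W=V(P)$ and write $(p_j-m_j)W=\varepsilon_j\mathrm{sd}_{m_j}(W)+b_j$ with $|\varepsilon_j|\le\varepsilon$ and $|b_j|\le\tau$. Define
$$s(j,l)=\varepsilon_j\frac{W_l-m_jW}{\mathrm{sd}_{m_j}(W)},\qquad B_{jl}=m_{jl}(1+s(j,l)),$$
with $s(j,l)=0$ if the denominator vanishes. The matrix $B$ may have negative entries. By construction,
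$$W=(1-\beta)r+\beta b+\beta BW. \tag{3.2}$$

Let $(X_t)$ be the Markov chain with matrix $M$ started at any state $j$, and let $\Lambda_t=\prod_{u<t}(1+s(X_u,X_{u+1}))$. Then
$$(B^tv)_j=E[\Lambda_tv_{X_t}],\qquad E\Lambda_t=1,\qquad E\Lambda_t^2\le e^{t\varepsilon^2}.$$
In particular $\beta^tE|\Lambda_t|\le\beta^te^{t\varepsilon^2/2}\le e^{-t/(2h)}$. We may therefore iterate (3.2), obtaining
$$W_j-V(M)_j=(1-\beta)\sum_t\beta^tE\big[(\Lambda_t-1)(r_{X_t}-\tfrac12)\big]+\sum_t\beta^{t+1}E[\Lambda_tb_{X_t}].$$
The second sum is at most $Ch\tau$ in absolute value. For the first, use $|r-\frac12|\le\frac12$ and
$$E|\Lambda_t-1|\le(e^{t\varepsilon^2}-1)^{1/2}\le\varepsilon\sqrt t\,e^{t\varepsilon^2/2}\le\varepsilon\sqrt t+\varepsilon^3t^{3/2}e^{t\varepsilon^2/2}.$$
The result follows because $(1-\beta)\sum_tt^{3/2}e^{-t/(2h)}\le Ch^{3/2}$. ∎

Let $d\in P(S)$ be the $i$-th row of $(1-\beta)(I-\beta Q)^{-1}$, and put $\Gamma_j(W)=\sum_lq_{jl}(W_l-W_j)^2$.

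**Lemma 3.1.** Let $W\in[0,1]^n$, $b\in\mathbb R^n_+$ and $0<\theta\le1/4$. If
$$|W-(1-\beta)r-\beta QW|\le\beta(\theta\Gamma(W)+b),$$
then $|W_i-V(Q)_i|\le6\theta+2h\,db$.

*Proof.* Put $y=\beta(\theta\Gamma(W)+b)$. Applying $(I-\beta Q)^{-1}$ to the hypothesis gives $|W_i-V(Q)_i|\le h\,dy$. We have
$$\Gamma(W)=Q(W^2)-W^2+2W(W-QW),\qquad W-QW\le1/h+y.$$
Since $\beta dQ\le d$, we also have $\beta d(Q(W^2)-W^2)\le1/h$. Hence $\beta\,d\Gamma(W)\le3/h+2dy$, and so $dy\le3\theta/h+\frac12dy+db$. This proves the claim. ∎

## 4 The Dirichlet distribution

Let $p$ have the Dirichlet law with positive parameter $\nu=(\nu_1,\dots,\nu_n)$. Put $|\nu|=\sum_l\nu_l$ and $m=\nu/|\nu|$. We need estimates that do not deteriorate when $n$ is large or some $\nu_l$ is small. Part (i) below is a known type of Bernstein bound (cf. [3]), and part (ii) uses Stein's method.

**Lemma 4.1.** Let $v\in[0,1]^n$, $X=(p-m)v$ and $s=\mathrm{sd}_m(v)$.

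(i) For $0<\lambda<1$, $\ \log Ee^{\lambda|\nu|X}\le|\nu|\lambda^2s^2/(2(1-\lambda))$.

(ii) For every 1-Lipschitz function $g$, $\ |Eg(X)-Eg(sZ/\sqrt{|\nu|})|\le2/|\nu|$.

*Proof.* Assume $s>0$, since otherwise $X=0$. Write $p_l=G_l/G$, where the $G_l$ are independent gamma variables with shapes $\nu_l$ and scale 1, and $G=\sum_lG_l$. Then $G$ is independent of $p$. Put $x_l=v_l-mv\in[-1,1]$ and
$$Y=GX=\sum_l(G_l-\nu_l)x_l .$$
Thus $E[Y|p]=|\nu|X$ and $EY^2=\omega^2$, where $\omega^2=|\nu|s^2$.

(i) By Jensen's inequality the left side is at most
$$\log Ee^{\lambda Y}=\sum_l\nu_l\big(-\log(1-\lambda x_l)-\lambda x_l\big)\le\sum_l\frac{\nu_l\lambda^2x_l^2}{2(1-\lambda)}.$$

(ii) By [4, Lemma 2.4] and scaling, for 1-Lipschitz $g$ the equation
$$\omega^2F'(y)-yF(y)=g(y)-Eg(\omega Z)$$
has a solution with $|F'|\le1/\omega$. Integration by parts in each gamma variable gives $E[YF(Y)]=E[\Theta F'(Y)]$, where $\Theta=\sum_lG_lx_l^2$. Here $E\Theta=\omega^2$ and $\operatorname{Var}\Theta=\sum_l\nu_lx_l^4\le\omega^2$. Hence $|Eg(Y)-Eg(\omega Z)|\le1$.

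Moreover $EX^2\le s^2/|\nu|$ and $\operatorname{Var}G=|\nu|$, so
$$E\big|Y-|\nu|X\big|=E\big|G-|\nu|\big|\;E|X|\le s\le1 .$$
Thus $|Eg(|\nu|X)-Eg(\omega Z)|\le2$ for every 1-Lipschitz $g$. Rescaling gives (ii). ∎

**Lemma 4.2.** For each $\eta\in(0,1)$ there is $K(\eta)$ with the following property. Let $Y$ have the beta law with parameters $a,b$, and put
$$\mu=\frac a{a+b},\qquad\omega^2=\frac{ab}{(a+b)^3},\qquad X=\frac{Y-\mu}\omega .$$
If $z\ge0$ and $\min\{a,b\}\ge K(\eta)(1+z^2)$, then
$$E(\pm X-(1-\eta)z)^+\ge(1-\eta)E(Z-z)^+ .$$

*Proof.* By symmetry it suffices to treat $+X$. Suppose that the inequality fails along a sequence with $\min\{a,b\}/(1+z^2)\to\infty$. We may assume that $z\to z_*\in[0,\infty]$. With $y=\mu+\omega x$, the density $g$ of $X$ satisfies
$$(\log g)'(x)=-x\frac{\mu(1-\mu)}{y(1-y)}-\frac\omega y+\frac\omega{1-y}.$$
We have $\omega/\mu\le a^{-1/2}$ and $\omega/(1-\mu)\le b^{-1/2}$. Therefore $(\log g)'(x)=-x(1+o(1))+o(1)$, uniformly on any range $|x|=o(\min\{a,b\}^{1/2})$. Together with $EX^2\le1$, this gives $g(0)\to(2\pi)^{-1/2}$ and $X\to Z$ in law, with uniform integrability.

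If $z_*<\infty$, the left side tends to $E(Z-(1-\eta)z_*)^+>(1-\eta)E(Z-z_*)^+$, a contradiction.

If $z_*=\infty$, integrate $g$ over $[(1-\eta)z+1,(1-\eta)z+2]$. This shows that the left side is at least $\exp(-(1+o(1))(1-\eta)^2z^2/2)$. That eventually exceeds $e^{-z^2/2}\ge E(Z-z)^+$, again a contradiction. ∎

## 5 Posterior analysis by the interval Bayesian method

Let $L$ be the Dirichlet law with positive parameters $\alpha_1,\dots,\alpha_n$, and put $\alpha=\sum_l\alpha_l$. Lebesgue measure corresponds to $\alpha_l=1$ and $\alpha=n$. Given counts $\sigma=(\sigma_l)$, let $p$ be Dirichlet with parameter $\nu_l=\alpha_l+\sigma_l$ and mean $m$.

For $k\ge1$, the posterior means of the priors in $[L,kL]$ form the set
$$\mathcal P(\sigma)=\Big\{\frac{E[w(p)\,p]}{E[w(p)]}:\ 1\le w\le k\Big\}.$$
It contains $m$. It is compact and convex, being a linear-fractional image of a weak-* compact convex set. Let $\mathcal Q(\sigma)\supset\mathcal P(\sigma)$ be the set of probability vectors whose $l$-th coordinate lies in the range of the $l$-th coordinate on $\mathcal P(\sigma)$, for every $l$. For Lebesgue measure, $\mathcal Q(\sigma)$ is the estimate used in [10].

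For $v\in[0,1]^n$ put $X=(p-m)v$ and $u(v)=\max_{p'\in\mathcal P(\sigma)}(p'-m)v$. Since $\max_wE[w(X-u)]=-u+(k-1)E(X-u)^+$, the number $u(v)$ is the unique root of the DeRobertis–Hartigan equation
$$u=(k-1)E(X-u)^+. \tag{5.1}$$
A maximizing weight is $w=1+(k-1)1_{\{X>u(v)\}}$.

Let $z_k$ be the root of $z=(k-1)E(Z-z)^+$. It is continuous and increasing in $k$. We have $z_k\sim(k-1)/\sqrt{2\pi}$ as $k\downarrow1$. Since $\log E(Z-z)^+\sim-z^2/2$ as $z\to\infty$, we have $z_k\sim\sqrt{2\log k}$ as $k\to\infty$. Consequently
$$c\log(ek)\le1+z_k^2\le C\log(ek),\qquad\log k\le Cz_k\sqrt{\log(ek)}. \tag{5.2}$$

**Theorem 5.1.** Let $v\in[0,1]^n$ and $s=\mathrm{sd}_m(v)$.

(i) $\big|u(v)-z_ks/\sqrt{|\nu|}\big|\le2(k-1)/|\nu|$.

(ii) For each $\eta>0$ there is $C_\eta$, depending only on $\eta$, such that
$$|(p'-m)v|\le(1+\eta)\frac{z_ks}{\sqrt{|\nu|}}+C_\eta\frac{\log k}{|\nu|}\qquad(p'\in\mathcal P(\sigma)).$$

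(iii) $|(p'-m)v|\le2z_ks\sqrt{n/|\nu|}+Cn(\log k)/|\nu|$ for $p'\in\mathcal Q(\sigma)$.

*Proof.* (i) The function $u\mapsto u-(k-1)E(X-u)^+$ increases with slope at least 1. By Lemma 4.1(ii), its absolute value at $z_ks/\sqrt{|\nu|}$ is at most $2(k-1)/|\nu|$.

(ii) Since $w/Ew\le k$, Jensen's inequality gives $\lambda|\nu|u(v)\le\log k+\log Ee^{\lambda|\nu|X}$. Using Lemma 4.1(i) and optimizing over $\lambda$, we get
$$u(v)\le s\sqrt{2(\log k)/|\nu|}+(\log k)/|\nu| .$$
This is the required bound on $u(v)$ for all $k$ above some $k_\eta$. For $k\le k_\eta$ it follows from (i). Replacing $v$ by $1-v$ gives the other sign.

(iii) Part (ii) with $\eta=1$ gives $|p'_l-m_l|\le2z_k\sqrt{m_l/|\nu|}+C(\log k)/|\nu|$. Insert this in $(p'-m)v=\sum_l(p'_l-m_l)(v_l-mv)$ and apply the Cauchy–Schwarz inequality. ∎

For a nonempty proper subset $G\subset S$ and real $\Delta$, define
$$m^{G,\Delta}=(m(G)+\Delta)\,m(\cdot|G)+(1-m(G)-\Delta)\,m(\cdot|G^c).$$

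**Theorem 5.2.** Put $a=\sum_{l\in G}\nu_l$ and $b=|\nu|-a$. Let $\eta\in(0,1)$, $0\le z\le z_k$ and $\min\{a,b\}\ge K(\eta)(1+z^2)$. Then $m^{G,\Delta}\in\mathcal P(\sigma)$ whenever
$$|\Delta|\le(1-\eta)z\sqrt{ab/|\nu|^3}.$$
In particular, if $\min\{a,b\}\ge a_1\ge2K(1/2)$, the same conclusion holds whenever
$$|\Delta|\le c\min\{z_k\sqrt{a_1},\,a_1\}/|\nu|. \tag{5.3}$$

*Proof.* The variable $p(G)$ has the beta law with parameters $a,b$. Since $z\le z_k$, we have $(k-1)E(Z-z)^+\ge z$. Lemma 4.2 and (5.1) then show that $u(1_G)$ and $u(1_{G^c})$ are both at least $(1-\eta)z\sqrt{ab/|\nu|^3}$.

The two maximizing weights are functions of $p(G)$, which is independent of $p(\cdot|G)$ and $p(\cdot|G^c)$. The corresponding posterior means therefore have the form $m^{G,\Delta}$, and convexity gives all intermediate $\Delta$.

For (5.3), take $\eta=1/2$ and $z^2=\min\{z_k^2,a_1/(2K(1/2))\}$, and use $ab\ge a_1|\nu|/2$. ∎

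## 6 A numerical example and an extremal chain

Take the data $\sigma=(3,1,2)$ of [10, Section 6], with Lebesgue measure and $k=2$, so that $z_2\approx0.276$. The approximation $m_l\pm z_2\sqrt{m_l(1-m_l)/9}$ from Theorem 5.1(i) is already close to the posterior intervals.

| | $p_1$ | $p_2$ | $p_3$ |
|---|---|---|---|
| Computed in [10] | [0.400, 0.489] | [0.187, 0.260] | [0.292, 0.376] |
| Approximation | [0.399, 0.490] | [0.184, 0.260] | [0.290, 0.377] |

We next construct a chain on which such errors accumulate as fast as possible. It is a discrete form of the parabolic martingale $\pm\sqrt t$ (cf. [7]), and its use here was suggested by Dolinar's receiver [6].

The states are $(t,s)$ with $0\le t\le t_0$ and $s=\pm1$. The reward is $(1+s)/2$, and the initial state is $i=(0,1)$. States with $t=t_0$ are absorbing. For $t<t_0$ and small $|\varepsilon|$, the matrix $P^\varepsilon$ moves from $(t,s)$ to $(t+1,1)$ with probability
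$$\pi_{t,s}+\frac{\varepsilon}{2\sqrt{t+1}},\qquad\pi_{t,s}=\frac12\Big(1+s\sqrt{\frac t{t+1}}\Big),$$
and otherwise to $(t+1,-1)$. Note that $\pi_{t,s}(1-\pi_{t,s})=1/(4(t+1))$.

If $s_t$ is the sign at time $t$, the increments of $s_t\sqrt t$ have conditional mean $\varepsilon$ up to time $t_0$. Hence $Es_t=\varepsilon\sqrt t$ for $1\le t\le t_0$. For $\varepsilon\ge0$ it follows that
$$V(P^\varepsilon)_i-V(P^{-\varepsilon})_i\ge\varepsilon(1-\beta)\sum_{t\le t_0}\beta^t\sqrt t\ge\varepsilon\big(\kappa(\beta)-h/\sqrt{t_0}\big). \tag{6.1}$$
The matrices $P^{\pm\varepsilon}$ satisfy (3.1) with $M=P^0$ and $\tau=0$. Thus the coefficient $\kappa(\beta)/2$ in Theorem 3.1 is best possible for every $\beta$.

## 7 Interval Bayesian MDPs

Let $H_T$ be the history up to time $T$ of the true MDP under an arbitrary data-collecting policy, which may be randomized and history dependent. Let $\sigma_j(T)$ be the vector of transition counts from $(j,f(j))$, and put
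$$N_T=\min_j|\sigma_j(T)|.$$
Let $\hat Q_T$ be the empirical matrix and $M_T$ the posterior mean matrix under $L$. If $N_T\ge N$, their rows are within total variation distance $\alpha/N$.

The *coordinatewise model* $\mathcal Q(H_T)$ has row sets $\mathcal Q(\sigma_j(T))$. For this model we always take $L$ to be Lebesgue measure, so it is the interval Bayesian MDP of [10]. The *joint model* $\mathcal P(H_T)$ has row sets $\mathcal P(\sigma_j(T))$, with any Dirichlet law $L$. Throughout this section $N\ge1$ is an integer and $0<\delta\le1/8$.

We first bound the error of $\hat Q_T$. The idea is to treat the sample size of each row as an action of an opponent. We then decouple that row by the absorbing-state device of Agarwal, Kakade and Yang [1].

**Theorem 7.1.** With probability at least $1-\delta$, for all $T$ with $N_T\ge N$,
$$|V(\hat Q_T)_i-V(Q)_i|\le C\sqrt{h\log(1/\delta)/N}.$$

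*Proof.* Put $\theta=\sqrt{h\log(1/\delta)/N}$. We may assume $\theta\le1/4$, since the left side is at most 1.

Attach to each state-action pair an independent i.i.d. sequence of successor states, and use its $\ell$-th term at the $\ell$-th visit. This does not change the law of the history (cf. [13]). Let $\hat q_{j,\ell}$ be the empirical laws of the sequence of $(j,f(j))$, and let $D_j$ be the associated seminorm from Lemma 2.2. Define
$$(\mathcal Lv)_j=(1-\beta)r_j+\beta\sup_{\ell\ge N}\hat q_{j,\ell}v .$$
This is a monotone $\beta$-contraction that preserves $[0,1]^n$. Its fixed point $W$ satisfies $V(\hat Q_T)\le W$ whenever $N_T\ge N$, and
$$|W_j-(1-\beta)r_j-\beta q_jW|\le\beta D_j(W). \tag{7.1}$$

Fix $j$. For $u\in[0,1]$, let $\mathcal L^u$ be $\mathcal L$ with its $j$-th component replaced by the constant $u$, and let $w^u$ be its fixed point. The family $(w^u)$ is independent of the sequence of $(j,f(j))$, and $w^u=W$ when $u=W_j$. For $u\le u'$ we have
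$$\mathcal L^uv\le\mathcal L^{u'}v,\qquad\mathcal L^{u'}(v+u'-u)\le\mathcal L^uv+u'-u,$$
so that $0\le w^{u'}-w^u\le u'-u$. Hence
$$g_u=(u-w^u)^+,\qquad\tilde g_u=(w^{1-u}-(1-u))^+$$
are monotone families.

Let $\xi_j$ be the least $x\ge1$ for which (2.2) holds for both families, with $D=D_j$ and $q=q_j$. Conditioning on the other rows, Lemma 2.2 gives $\Pr(\xi_j>x)\le2e^{-x}$ for $x\ge1$. Thus $Ee^{\xi_j/2}\le C$.

The vectors $\tilde g_{1-W_j}$ and $g_{W_j}$ are the positive and negative parts of $W-W_j$. Since $D_j$ vanishes on constants,
$$D_j(W)\le\theta\Gamma_j(W)+\frac{2C_0\xi_j}{\theta N}.$$
By (7.1) and Lemma 3.1,
$$|W_i-V(Q)_i|\le6\theta+\frac{4C_0h}{\theta N}\,d\xi .$$

The vector $d$ is deterministic, so Jensen's inequality gives $Ee^{d\xi/2}\le C$. With probability at least $1-\delta/2$ we therefore have $d\xi\le C\log(1/\delta)$, and then $W_i\le V(Q)_i+C\theta$. The same argument with $\inf$ in place of $\sup$ in $\mathcal L$ gives the lower bound. ∎

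For $\mathcal C\in\{\mathcal Q,\mathcal P\}$ define the normalized Hausdorff error
$$\rho_T(\mathcal C)=(1-\beta)\,\rho\big(\phi(f|\mathcal C(H_T))_i,\{\phi(f|Q)_i\}\big)=\max_{P\in\mathcal C(H_T)}|V(P)_i-V(Q)_i|,$$
where $\rho$ is the Hausdorff distance. Given $n,\beta,k,L,N,\delta$, let the *worst-case error* $R_{\mathcal C}$ be the infimum of the numbers $x$ such that
$$\Pr\big(\rho_T(\mathcal C)>x\text{ for some }T\text{ with }N_T\ge N\big)\le\delta$$
for all $A,Q,r,f,i$ and all data-collecting policies. Put
$$e_{\mathcal Q}=\min\Big\{1,\sqrt{\frac{h(nz_k^2+\log(1/\delta))}N}+\frac{hn}N\Big\},$$
$$e_{\mathcal P}=\min\Big\{1,\sqrt{\frac{h(z_k^2+\log(1/\delta))}N}+\frac{h\alpha}N\Big\}.$$

**Theorem 7.2.** Let $\mathcal C\in\{\mathcal Q,\mathcal P\}$.

(i) With probability at least $1-\delta$, the bound $\rho_T(\mathcal C)\le Ce_{\mathcal C}$ holds simultaneously for all $k\ge1$ and all $T$ with $N_T\ge N$.

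(ii) If $n\ge3$ and $\beta\ge1/2$, then $ce_{\mathcal C}\le R_{\mathcal C}\le Ce_{\mathcal C}$.

*Proof.* (i) By Theorem 7.1 and Lemma 2.1, on an event of probability at least $1-\delta$ that does not involve $k$,
$$|V(M_T)_i-V(Q)_i|\le C\sqrt{h\log(1/\delta)/N}+h\alpha/N\qquad(N_T\ge N). \tag{7.2}$$
Put $n'=n$ for $\mathcal Q$ and $n'=1$ for $\mathcal P$. By Theorem 5.1 and (5.2), every $P\in\mathcal C(H_T)$ satisfies (3.1) with
$$M=M_T,\qquad\varepsilon=2z_k\sqrt{n'/N},\qquad\tau=Cn'(1+z_k^2)/N .$$
If $e_{\mathcal C}\ge1/2$, the claim is trivial. Otherwise $h\varepsilon^2\le1$ and $h\tau\le Ce_{\mathcal C}$. Theorem 3.1 then gives $\|V(P)-V(M_T)\|\le Ce_{\mathcal C}$, which proves (i).

(ii) Only the lower bound remains. We may add actions, unused by $f$, that move the process to any prescribed state. A single trajectory can then collect exactly $N$ transitions from each $(j,f(j))$ by time $T=2nN$. We use this design and treat the three parts of $e_{\mathcal C}$ in turn.

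*(a) The term in $\delta$.* Let state $i=1$ have reward 1, and let all other states be absorbing with reward 0. From state 1 the chain moves to state 2 with probability $y$ and otherwise stays. Then $V(Q)_1=(1-\beta)/(1-\beta+\beta y)$.

Compare $y_0=1/h$ with $y_1=(1-x)/h$, where $x^2=\min\{1,h\log(1/\delta)/(4N)\}$. The two values differ by at least $x/8$. Under $y_0$, the likelihood ratio of the two histories has second moment
$$\Big(1+\frac{x^2y_0}{1-y_0}\Big)^N\le e^{2Nx^2/h}\le\delta^{-1/2}.$$

Suppose that $R_{\mathcal C}<x/16$. The event that $V(M_T)_1$ exceeds the midpoint of the two values then has probability at most $\delta$ under $y_0$ and at least $1-\delta$ under $y_1$. The Cauchy–Schwarz inequality gives $(1-\delta)^2\le\delta^{1/2}$, which is false for $\delta\le1/8$. Hence
$$R_{\mathcal C}\ge c\min\{1,\sqrt{h\log(1/\delta)/N}\}.$$

*(b) The term in $\alpha$.* Let $Q=I$ and choose $i$ with $\alpha_i\le\alpha/n$. Give reward 0 to $i$ and reward 1 to all other states. With $\pi=\alpha/(N+\alpha)$, the matrix $M_T$ stays put with probability $1-\pi$ and otherwise draws a state from $(\alpha_l/\alpha)_l$. Thus $V(Q)_i=0$, while
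$$V(M_T)_i=\Big(1-\frac{\alpha_i}\alpha\Big)\frac{\beta\pi}{1-\beta+\beta\pi}.$$
Hence $R_{\mathcal C}\ge c\min\{1,h\alpha/N\}$.

*(c) The term in $k$.* Put $J=1$ for $\mathcal P$ and $J=\lfloor(n-1)/2\rfloor\ge n/4$ for $\mathcal Q$, and let $a_0=N/(4hJ)$. We may assume that
$$a_0\ge\max\{64,4K(1/2)\},\qquad h\alpha/N\le1/4,$$
because otherwise (a) or (b) already gives $R_{\mathcal C}\ge c$.

Choose disjoint sets $G_1,G_2\subset S\setminus\{1\}$ of size $J$. From $i=1$ the chain moves to each state of $G_1\cup G_2$ with probability $1/(4hJ)$ and otherwise stays. All other states are absorbing. By the Chebyshev and Markov inequalities, the following both hold with probability at least $1-18/a_0>1/2$:

- The number of observed exits from state 1 lies in $[N/(4h),3N/(4h)]$.
- At least half of the states in each of $G_1$ and $G_2$ receive at least $a_0/2$ of these exits.

On this event the posterior mean $m$ of row 1 satisfies $1-m(\{1\})\le1/h$. Also $|\nu|\le2N$, and at least $5N/8$ of the observed transitions stay at state 1. We apply (5.3) with $a_1=a_0/2$, and put
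$$\Delta=cJ\min\{z_k\sqrt{a_0},a_0\}/N$$
with $c$ small enough. For the moment, keep the true absorbing rows at the other states.

For $\mathcal P$, take $r=1_{\{1\}}$. Theorem 5.2 with $G=S\setminus\{1\}$ lets us lower the exit probability of $m$ by $\Delta$. By the formula in (a), this raises the value by at least $h\Delta/8$.

For $\mathcal Q$, take $r=1_{G_1}$. Theorem 5.2, applied to each of the single states with count at least $a_0/2$, lets us move total mass $\Delta$ from $G_2$ to $G_1$ within $\mathcal Q(\sigma_1(T))$. A first row $p$ has value $\beta p(G_1)/(1-\beta p(\{1\}))$, so the value rises by at least $h\Delta/4$.

Now replace the absorbing rows by their posterior means. In each model this gives two members of $\mathcal C(H_T)$, and by Lemma 2.1 it changes each value by at most $h\alpha/N$. Therefore
$$R_{\mathcal C}\ge c\min\{1,z_k\sqrt{hJ/N}\}-h\alpha/N .$$
By (b), $h\alpha/N\le CR_{\mathcal C}$, so the last term can be dropped after decreasing $c$. Together, (a), (b) and (c) prove (ii). ∎

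**Corollary 7.1.**

(i) Fix $\delta$, and let the other parameters vary with $n\ge3$ and $\beta\ge1/2$. Then
$$R_{\mathcal Q}\to0\iff\frac{(1-\beta)N}{n\log(ek)}\to\infty,\qquad R_{\mathcal P}\to0\iff\frac{(1-\beta)N}{\alpha+\log(ek)}\to\infty .$$

(ii) Fix the MDP and $L$, and suppose that $N_T\to\infty$ almost surely. For any ratios $k=k_T\ge1$, possibly chosen from the data, both models satisfy almost surely
$$\rho_T(\mathcal C)=O\Big(\sqrt{\frac{\log k_T+\log\log N_T}{N_T}}\Big).$$

*Proof.* Part (i) follows from Theorem 7.2(ii) and (5.2). For (ii), apply Theorem 7.2(i) with $N=2^j$ and $\delta=j^{-2}$ for $j\ge3$, and use the Borel–Cantelli lemma. ∎

For constant $k$, part (ii), applied to each $f$ and $i$, contains the convergence of values in [10, Theorem 7.2]. The convergence of the transition intervals stated there follows from Theorem 5.1(iii) and the strong law of large numbers.

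Finally we determine the constant for the joint model.

**Theorem 7.3.** Let the parameters vary along a sequence with $\beta\ge1/2$, $k>1$ and $h\log(ek)/N\to0$. Put
$$\gamma=\frac{z_k\,\kappa(\beta)}{2\sqrt N},\qquad I_T=(1-\beta)\,\phi(f|\mathcal P(H_T))_i .$$

(i) Uniformly over $n$, $L$, the rewards and all histories with $N_T\ge N$, both endpoints of $I_T$ lie within $(1+o(1))\gamma$ of $V(M_T)_i$.

(ii) If also $n/h\to\infty$ and $h\alpha^2/N=o(z_k^2)$, there are MDPs, data-collecting policies and times $T$ with $N_T=N$ for which $|I_T|/(2\gamma)\to1$ in probability.

(iii) If, in addition to the conditions of (ii), $\log(1/\delta)=o(z_k^2)$, then
$$R_{\mathcal P}\sim\gamma\sim\kappa(\beta)\sqrt{\frac{\log k}{2N}}.$$

*Proof.* (i) Fix $\eta>0$. By Theorem 5.1(ii), we may apply Theorem 3.1 with $\varepsilon=(1+\eta)z_k/\sqrt N$ and $\tau=C_\eta(\log k)/N$. The number $\gamma$ is of order $z_k\sqrt{h/N}$, which tends to 0. Hence $(h\varepsilon^2)^{3/2}=o(\gamma)$, and $h\tau=o(\gamma)$ by (5.2). Since $\eta$ is arbitrary, (i) follows.

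(ii) The hypothesis gives $h\alpha/N=o(\gamma)$. Fix $\eta\in(0,1/8)$ and put $t_0=\lceil h/\eta^2\rceil$. Let $Q$ be the chain $P^0$ of Section 6, padded with absorbing states, which is possible because $n/h\to\infty$. Observe each row exactly $N$ times.

Call a row $(t,s)$ with $t<t_0$ *good* if both of its counts are at least $1-\eta$ times their expectations. These expectations are at least $N/(4t_0)$, and $N/(t_0\log(ek))\to\infty$. By Chebyshev's inequality, the probability $\chi_{t,s}$ that the row is good tends to 1 uniformly in $(t,s)$.

On a good row, Theorem 5.2 with $G=\{(t+1,1)\}$ and $z=z_k$ eventually allows every shift of size at most
$$(1-\eta)^2z_k\frac{N\sqrt{\pi_{t,s}(1-\pi_{t,s})}}{(N+\alpha)^{3/2}}\ \ge\ \frac{(1-3\eta)z_k}{2\sqrt{N(t+1)}} .$$
Put $\varepsilon=(1-4\eta)z_k/\sqrt N$ and
$$\Delta_{t,s}=\frac{1_{\{(t,s)\text{ good}\}}}{\chi_{t,s}}\cdot\frac{\varepsilon}{2\sqrt{t+1}} .$$
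Let $P_\pm$ have rows $m^{G,\pm\Delta_{t,s}}$ at the nonabsorbing states and the posterior mean rows elsewhere. Eventually $P_\pm\in\mathcal P(H_T)$.

Let $\tilde P_\pm$ be obtained from $\hat Q_T$ by moving mass $\pm\Delta_{t,s}$ from $(t+1,-1)$ to $(t+1,1)$ in row $(t,s)$. On a good row both empirical probabilities are at least $(1-\eta)/(4(t+1))$. Since $\varepsilon\sqrt{t_0}\to0$, the shift is uniformly negligible compared with them, so $\tilde P_\pm$ is eventually stochastic.

For the same reason, a row of $P_\pm$ puts mass at most $2\alpha/N$ outside the two true successors. Its coordinate $(t+1,1)$ differs from that of $\tilde P_\pm$ by at most $\alpha/N$. Lemma 2.1 therefore gives
$$\|V(P_\pm)-V(\tilde P_\pm)\|\le3h\alpha/N=o(\gamma).$$

The random rows of $\tilde P_\pm$ are independent, and a path uses each of them at most once. Also $E\tilde P_\pm=P^{\pm\varepsilon}$. Hence $EV(\tilde P_\pm)=V(P^{\pm\varepsilon})$. Using (6.1) and $h/\sqrt{t_0}\le8\eta\kappa(\beta)$, we obtain
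$$E|I_T|\ge(1-4\eta)(1-8\eta)\,2\gamma-o(\gamma).$$
Letting $\eta\to0$ slowly enough along the sequence gives $E|I_T|\ge(1-o(1))2\gamma$. By (i), $|I_T|\le(1+o(1))2\gamma$ for every history. These two facts imply $|I_T|/(2\gamma)\to1$ in probability.

(iii) Since $\rho_T(\mathcal P)\ge|I_T|/2$, part (ii) gives $R_{\mathcal P}\ge(1-o(1))\gamma$. The right side of (7.2) is $o(\gamma)$, so (i) gives $R_{\mathcal P}\le(1+o(1))\gamma$. Finally, the condition on $\delta$ forces $k\to\infty$, and hence $z_k\sim\sqrt{2\log k}$. ∎
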